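# On the Power Law of Phrases: Zipf's Law and the Entropy Rate of Ergodic Sources

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In 2002, Ha et al. observed that the bend in the word frequency curve disappears when the $k$-grams of all lengths are ranked in one list: the merged list follows Zipf's law with exponent one. We derive this law, with its constant, for a single text of $n$ words from a stationary ergodic source with finite word entropy and entropy rate $h>0$. If the source has finite energy and satisfies an arithmetic condition, then with high probability the $r$th most frequent phrase occurs $(1\pm o(1))\,n/(hr)$ times, throughout $1\ll r\ll n$. No mixing is assumed. Neither condition can simply be dropped. Without them, the law still holds on average over many scales, once phrases with long predictable endings are discarded.

## 1 INTRODUCTION

Zipf's law describes only the head of the word frequency distribution. In a large corpus the curve bends downward at a knee, and the curves of bigrams, trigrams, and longer $k$-grams are progressively flatter. Chierichetti, Kumar, and Pang [4] modeled the knee with a two-stage sampling process. They also showed that independent words from a power law of exponent $\alpha>1$ give the $r$th $k$-gram a probability of order $(r^{-1}\ln^{k-1}r)^{\alpha}$. Both results start from a power law and from independence. They leave open where the exponent one comes from, and what survives when words depend on each other.

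The study of Ha et al. [11], which motivated both results, offers a clue. If all the $k$-gram lists are merged, the curve is straight, with slope close to $-1$, in both English and Chinese.

In this work we show that the merged curve needs neither a power law nor independence as an input. Let a text of $n$ words come from a stationary ergodic source with finite word entropy and entropy rate $h>0$ nats per word. Let $f_n(r)$ be the count of its $r$th most frequent phrase. We prove that, with high probability,

$$f_n(r)=(1\pm o(1))\,\frac{n}{h\,r}\qquad\text{for }1\ll r\ll n,$$

under two conditions. The first, *finite energy*, says that every long continuation is exponentially unlikely. The second, *incommensurability*, excludes arithmetic effects such as the staircase produced by a fair coin. Both hold for every nonlattice finite-state hidden Markov source, and for some sources that are not mixing. For all these sources the slope of the curve is the same, and its intercept measures the entropy rate.

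We also give a version that needs neither condition. After phrases with long predictable endings are discarded, the number of phrases occurring at least $m$ times is close to $n/(hm)$, on average over any long range of $\ln m$ within $1\ll m\ll n$.

The difficulty is one of resolution. The Shannon–McMillan–Breiman (SMB) theorem gives the probability of a typical $k$-gram only up to a factor $e^{o(k)}$, with no rate in general. We need a count that is correct up to $1+o(1)$, for phrases that occur only a slowly growing number of times.

## 2 RELATED WORK

Williams et al. [21] report Zipf's law over as many as nine orders of magnitude for a weighted variant of the merged list. Conrad and Mitzenmacher [7] derive power laws for words typed with independent letters.

The closest mathematical results concern digital trees. For nonlattice memoryless sources, renewal theory shows that about $1/(h\varepsilon)$ strings have probability at least $\varepsilon$; see Janson [13]. Vallée [20] and Clément, Flajolet, and Vallée [6] obtain such counts, and the size of tries, for smooth expanding dynamical sources; see also [18]. Lalley [15] proves renewal theorems for Hölder potentials. These results rely on independence or on the spectral theory of transfer operators, and they concern true probabilities or independent strings. For a single text, Jacquet and Szpankowski [12] determine the expected size of the suffix tree of a Markov source. Berbee [2] develops renewal theory for stationary increments, but the information in a phrase is in general not a sum of stationary increments. We know of no earlier sharp count for general ergodic sources.

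Our proof borrows several ideas. Taking a limit and showing that it is translation invariant is the classical route to the renewal theorem [9]. Controlling empirical statistics by a coding argument goes back to Ornstein and Weiss [17]. We use it with Barron's inequality [1] and with piecewise coding of the Burrows–Wheeler transform [3, 10]. Finite energy is due to Shields [19]. Incommensurability is a form of Krieger's type $\mathrm{III}_1$ property [14], whose link with spectra of the form $1/r$ also appears in work on entanglement embezzlement [16].

## 3 MODEL

Let $A$ be a finite or countable vocabulary, let $\Omega=A^{\mathbb Z}$, and let $T$ be the shift, $(Tx)_i=x_{i+1}$. Write $x_i^k=x_i\cdots x_k$. A *phrase* is a nonempty finite string of words. A *source* is a stationary ergodic measure $P$ on $\Omega$ with $H(x_1)<\infty$ and entropy rate $h>0$. We write $P(w)$ for the probability that $x_1^{|w|}=w$.

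The *text* is $X_1^n$, where $X$ has law $P$. Let $c_n(w)$ be the number of occurrences of $w$ in the text, overlaps included.

**Predictable endings.** A phrase $w=uv$, with $u$ nonempty and $|v|=L$, is *$L$-frozen* if $c_n(w)>c_n(u)/2$. Frozen phrases are typical of boilerplate. Let $N_n(m)$ be the number of phrases with $c_n(w)\ge m$, and let $N_{n,L}(m)$ count only those that are not $L$-frozen. Put

$$Z_{n,L}(m)=\frac mn\,N_{n,L}(m).$$

The source has *finite energy* if there are $K,\delta>0$ such that $P(uv)\le Ke^{-\delta|v|}P(u)$ for all $u,v$.

**Arithmetic conditions.** Let

$$g(x)=-\ln P(x_1\mid x_2^\infty),\qquad S_k=\sum_{i=0}^{k-1}g\circ T^i=-\ln P(x_1^k\mid x_{k+1}^\infty).$$

Then $g\ge0$ and $Eg=h$. The source is *lattice* if $f\circ T=e^{i\xi g}f$ almost surely, for some real $\xi\neq0$ and some measurable $f$ with $|f|=1$. For independent words this is the familiar condition that all the $\ln P(a)$ are integer multiples of one number.

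An *invariant function* is a bounded measurable $F:\Omega\times\mathbb R\to\mathbb R$, uniformly Lipschitz in its second argument, such that

$$F(x,s)=F(Tx,\,s-g(x))\qquad\text{for almost every $x$ and all $s$.}$$

A function is *one-sided* if it depends on $x$ only through $x_1^\infty$. The source is *incommensurate* if every one-sided invariant function is almost surely constant.

An incommensurate source is nonlattice. Indeed, any $f$ as above satisfies $f=e^{-iξS_k}f\circ T^k$ for all $k$. Approximating $f$ by a function of finitely many coordinates then shows that $f$ is one-sided. So the real part of $f(x)e^{i\xi s}$ is a nonconstant one-sided invariant function. Section 4.4 gives a converse for a large class of sources.

## 4 THEORETICAL ANALYSIS

We prove a renewal theorem that applies both to the source and to the empirical distribution of a text, and then specialize it. The lemmas are proved in the Appendix.

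### 4.1 Preliminaries

Let $\mathcal F$ be the class of invariant functions that are bounded by $1$ in absolute value and are $1$-Lipschitz. The *mean* of an invariant function is

$$\bar F=\frac1h\,E\int_0^{g(x)}F(x,s)\,ds .$$

**Lemma 4.1.** *As $W\to\infty$, uniformly over $F\in\mathcal F$:*

*(i) $\frac1W\int_0^W EF(x,\sigma)\,d\sigma-\bar F\to0$;*

*(ii) if $P$ is nonlattice, then $\frac1W\int_0^W|EF(x,\sigma)-\bar F|\,d\sigma\to0$.*

Let $Q_j$ be a sequence of stationary measures. When $j$ is understood, write $I(w)=-\ln Q_j(w)$, with $I=0$ for the empty string. Let $Q_j(a\mid y)=Q_j(ay)/Q_j(y)$ be the probability that the word $a$ *precedes* the phrase $y$, with $0/0=0$. The same notation applies to $P$. Frozen phrases of $Q_j$ are defined as before, with $Q_j$ in place of $c_n$.

Call a family of events $E_{j,\ell}$ *rare* if $\lim_{\ell\to\infty}\limsup_jQ_j(E_{j,\ell})=0$. A sequence $(Q_j,t_j)$ with $t_j\to\infty$ is *faithful* if there are $\tau_j$ with $\tau_j-t_j\to\infty$ such that the following hold.

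* **(F1)** $Q_j(w)\to P(w)$ for every phrase $w$, and $H_{Q_j}(x_1)\to H_P(x_1)$.
* **(F2)** $Q_j$-almost surely, $I(x_{-k}^0)>\tau_j$ for some $k$.
* **(F3)** For every word $a$ and every $\eta>0$, the events
$$E_{j,\ell}(a,\eta)=\big\{\exists k\ge\ell:\ I(x_2^k)\le\tau_j\ \text{ and }\ |Q_j(a\mid x_2^k)-P(a\mid x_2^\ell)|>\eta\big\}$$
are rare. The same holds for the time reversals of $Q_j$ and $P$.

By Scheffé's lemma, (F1) implies convergence in total variation on every finite set of coordinates.

### 4.2 Phrase frequency distribution

Add to $A$ a marker $\#$ with $P(\#)=0$. Let $\hat Q_n$ be the law of a uniformly random shift of the periodic sequence with period $X_1^n\#$. Then $\hat Q_n(w)=c_n(w)/(n+1)$ if $w$ does not contain $\#$, and $\hat Q_n(w)\le1/(n+1)$ otherwise.

**Lemma 4.2.** *The sequence $(P,t_j)$ is faithful whenever $t_j\to\infty$. Almost surely, $\big(\hat Q_n,\ln\frac{n+1}{m_n}\big)$ is faithful for every sequence $m_n\to\infty$ with $m_n=o(n)$.*

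The second claim holds because many frequent contexts with wrong statistics would let us compress the text below its entropy.

We next smooth the count. Fix $L$ and a Lipschitz $\theta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Put $\chi(w)=1$ if $|w|\le L$. For $w=uv$ with $u$ nonempty and $|v|=L$, put $\chi(w)=\theta(I(w)-I(u))$. Finally, let

$$\kappa_L=P\big(-\ln P(x_{-L+1}^0\mid x_{-\infty}^{-L})>2\big).$$

The variable here is a sum of $L$ consecutive terms of a stationary ergodic sequence with mean $h>0$. Hence $\kappa_L\to1$.

**Lemma 4.3.** *Let $(Q_j,t_j)$ be faithful, let $\varphi\ge0$ be Lipschitz with compact support, and let*

$$R_j(\sigma)=\sum_wQ_j(w)\,\chi(w)\,\varphi(I(w)-t_j-\sigma).$$

*There is $B=B(L,\theta,\varphi)$ such that $0\le R_j\le B$, and every subsequence has a further subsequence along which $R_j(\sigma)\to E\Phi(x,\sigma)$ for all $\sigma$. Here $\Phi$ is one-sided, $\Phi/B\in\mathcal F$, and*

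$$\kappa_L\int\varphi\ \le\ h\,\bar\Phi\ \le\ \int\varphi .$$

This lemma is the core of the argument. Grouping phrase occurrences by their first position gives the invariance of $\Phi$. Grouping them by their last position makes the sum defining $\bar\Phi$ telescope. The constant thus comes from an exact identity, and no rate of convergence is needed.

Combining Lemmas 4.1 and 4.3 gives the renewal theorem.

**Lemma 4.4.** *Let $(Q_j,t_j)$ be faithful. Let $\varphi$ have finitely many discontinuities and satisfy $0\le\varphi(s)\le e^{-|s|}$. Put $c=\frac1h\int\varphi$ and*

$$R_{j,L}(\sigma)=\sum_{w\text{ not $L$-frozen}}Q_j(w)\,\varphi(I(w)-t_j-\sigma).$$

*Each of the following is at most $(1-\kappa_L)\,c$:*

*(i) $\limsup_{W\to\infty}\limsup_j\big|\frac1W\int_0^WR_{j,L}(\sigma)\,d\sigma-c\big|$;*

*(ii) $\limsup_{W\to\infty}\limsup_j\frac1W\int_0^W|R_{j,L}(\sigma)-c|\,d\sigma$, if $P$ is nonlattice;*

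*(iii) $\limsup_j|R_{j,L}(0)-c|$, if $P$ is incommensurate.*

We can now state the general form of the law.

**Theorem 4.5.** *Let $P$ be any source and let $\epsilon_L=(1-\kappa_L)/h$, so that $\epsilon_L\to0$. Almost surely, the following hold for every $L$ and every sequence $m_n\to\infty$ with $m_n=o(n)$.*

*(i) On average over scales,*
$$\limsup_{W\to\infty}\ \limsup_{n\to\infty}\ \Big|\frac1W\int_0^WZ_{n,L}(m_ne^{-\sigma})\,d\sigma-\frac1h\Big|\le\epsilon_L .$$

*(ii) If $P$ is nonlattice, the law holds at most scales:*
$$\limsup_{W\to\infty}\ \limsup_{n\to\infty}\ \frac1W\int_0^W\Big|Z_{n,L}(m_ne^{-\sigma})-\frac1h\Big|\,d\sigma\le\epsilon_L .$$

*(iii) If $P$ is incommensurate, it holds at every scale:*
$$\limsup_{n\to\infty}\ \Big|Z_{n,L}(m_n)-\frac1h\Big|\le\epsilon_L .$$

*Proof.* Apply Lemma 4.4 to the second sequence in Lemma 4.2, with $\varphi(s)=e^s\mathbf 1[s\le0]$. A phrase that is not $L$-frozen contributes $e^{-t_n-\sigma}$ if $\hat Q_n(w)\ge e^{-t_n-\sigma}$, and nothing otherwise. Hence $R_{n,L}(\sigma)=\frac n{n+1}Z_{n,L}(m_ne^{-\sigma})$ whenever $m_ne^{-\sigma}>1$. Since $\int\varphi=1$, the claims follow. $\square$

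### 4.3 Sources of finite energy

Under finite energy, no phrase needs to be discarded.

**Lemma 4.6.** *If $P$ has finite energy, there are constants $L_0,K_0$ such that, for all $n$ and all $m\ge2$,*

$$E\big[N_n(m)-N_{n,L_0}(m)\big]\le K_0\,n\,e^{-m/(2L_0)} .$$

**Theorem 4.7.** *Let $P$ be an incommensurate source of finite energy, and let $\omega_n\to\infty$. With probability $1-o(1)$, simultaneously for all $\omega_n\le r\le n/\omega_n$,*

$$f_n(r)=(1\pm o(1))\,\frac n{hr}.$$

*Proof.* Let $M_n=\sqrt{\omega_n}$ and fix a small $\eta>0$. Choose $L\ge L_0$ with $h\epsilon_L<\eta/2$. Every $L$-frozen phrase is $L_0$-frozen. Summing Lemma 4.6 over integers $m\ge M_n$ therefore shows that

$$\sup_{m\ge M_n}\frac mn\big(N_n(m)-N_{n,L}(m)\big)\to0\quad\text{in probability.}$$

Theorem 4.5(iii) holds for all sequences at once, so it holds uniformly over $M_n\le m\le n/M_n$. Thus, with probability $1-o(1)$, we have $N_n(m)=(1\pm\eta)\frac n{hm}$ throughout that range. This gives $N_n(m)\ge r$ at $m=(1-2\eta)\frac n{hr}$, and $N_n(m)<r$ at $m=(1+2\eta)\frac n{hr}$. So $f_n(r)$ lies between these two values. $\square$

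In particular, an index of all phrases seen at least $m$ times has about $n/(hm)$ entries when $1\ll m\ll n$. The classical formula for the size of a trie also extends to these sources.

**Corollary 4.8.** *Let $P$ be an incommensurate source of finite energy. As $\varepsilon\to0$, the number of phrases with $P(w)\ge\varepsilon$ is $(1\pm o(1))/(h\varepsilon)$. The trie of $n$ independent infinite strings from $P$ has $(1\pm o(1))\,n/h$ internal nodes in expectation.*

*Proof.* For large $L$, the measure $P$ has no $L$-frozen phrases. So Lemma 4.4(iii) applies to $(P,t_j)$ with no phrase discarded, and its error can be taken to zero. The first claim uses $\varphi(s)=e^s\mathbf 1[s\le0]$.

Apart from the root, the expected size of the trie is $n\sum_wP(w)\varphi_n(I(w)-\ln n)$, where

$$\varphi_n(s)=e^s\Pr[\mathrm{Bin}(n,e^{-s}/n)\ge2]\le e^{-|s|}.$$

These functions converge locally uniformly to $e^s\Pr[\mathrm{Poisson}(e^{-s})\ge2]$, whose integral is $1$. By bound (2) in the Appendix, the phrases with $I(w)$ in a unit interval have total probability at most $3L$. Hence $\varphi_n$ may be replaced by its limit. $\square$

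### 4.4 Incommensurate sources

We give two criteria. The first uses the *excess entropy* $\sup_k\big(H(x_1^k)-kh\big)$.

**Lemma 4.9.** *A nonlattice source of finite excess entropy is incommensurate.*

**Corollary 4.10.** *Theorem 4.7 and Corollary 4.8 apply to every nonlattice source that is a function of a stationary irreducible finite-state Markov chain.*

*Proof.* The quantity $H(x_1^k)-kh$ is the mutual information between $x_1^k$ and $x_{k+1}^\infty$. It is at most the logarithm of the number of states, so Lemma 4.9 applies.

Let $p_k$ be the largest probability, over all states and $k$-grams, that the state is followed by the $k$-gram. Then $p_{k+l}\le p_kp_l$. Also $p_k=O(\max_{|w|=k}P(w))$, which tends to zero by the SMB theorem. So $p_k$ decays exponentially, which gives finite energy. $\square$

Natural language may have infinite excess entropy [8]. Our second criterion allows this, and asks only for some free variation. Call two phrases $u,v$ of positive probability *interchangeable with log-odds $\lambda$* if $P(wuw')=e^\lambda P(wvw')$ for all strings $w,w'$.

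**Lemma 4.11.** *If a source has two interchangeable pairs whose log-odds are linearly independent over $\mathbb Q$, then it is incommensurate.*

For example, take any source and replace each occurrence of one word, independently, by one of three new synonyms with probabilities $\frac16,\frac13,\frac12$. The result is incommensurate, whatever the memory of the original source. Finite energy is preserved.

The lemma also covers the $k$-gram model of [4], where the first three words give log-odds $\alpha\ln2$ and $\alpha\ln3$. In that model each $k$-gram list has exponent $\alpha$, up to logarithms. By Corollary 4.8, the merged list has exponent one for every $\alpha>1$.

## 5 NECESSITY OF THE CONDITIONS

We state our examples in terms of $N(\varepsilon)=|\{w:P(w)\ge\varepsilon\}|$. Their vocabularies are finite, so $N_n(\varepsilon n)\to N(\varepsilon)$ almost surely whenever $\varepsilon$ is not a phrase probability. The examples therefore carry over to texts when $m_n/n\to0$ slowly enough.

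First, frozen phrases can dominate the count. Consider the stationary renewal process on $\{a,b\}$ in which the distance between consecutive $b$'s exceeds $k$ with probability $(k+1)^{-3/2}$. Then $P(a^k)=\Theta(k^{-1/2})$, so $N(\varepsilon)=\Omega(\varepsilon^{-2})$. Splitting $b$ into three synonyms makes the source incommensurate and preserves this bound.

Second, a lattice source can oscillate at every scale. For a fair coin, $\varepsilon N(\varepsilon)$ is asymptotically a nonconstant periodic function of $\ln\varepsilon$.

Third, in contrast with classical renewal theory, being nonlattice does not ensure convergence.

**Theorem 5.1.** *There is a nonlattice source of finite energy on five words for which $\varepsilon N(\varepsilon)$ has no finite limit as $\varepsilon\to0$.*

*Proof.* Choose an irrational $\alpha$ with $\ln2/\ln\frac32\notin\mathbb Q+\alpha\mathbb Q$. This excludes only countably many values. Let $\zeta$ be uniform on $\mathbb R/\mathbb Z$. Put $d_i=3$ if $\zeta+i\alpha\in[0,\frac12)$, and $d_i=2$ otherwise. Let $x_i=(d_i,e_i)$, where, given $\zeta$, the $e_i$ are independent and uniform on $\{1,\dots,d_i\}$.

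This process is a factor of the product of an irrational rotation and an i.i.d. process, so it is ergodic. Every next word has conditional probability at most $\frac12$, so it has finite energy. The future determines $\zeta$, so $g=\ln d_1$.

Let $q$ run over the infinitely many odd denominators of convergents of $\alpha$, and let $V=|\{1\le i\le q:d_i=3\}|$. The Denjoy–Koksma inequality bounds the deviation of a $q$-term ergodic sum from its mean by the variation of the summand. Here it gives $|V-q/2|\le2$. So $V-q/2\in\{\pm\frac12,\pm\frac32\}$, and its law is symmetric, by the map $\zeta\mapsto\zeta+\frac12$.

The values of $\zeta$ that give a fixed $d_1^q$ form an intersection of half-circles. This is one arc between consecutive points of $\{-i\alpha,\frac12-i\alpha:1\le i\le q\}$. Doubling maps these arcs onto the gaps of $\{-2i\alpha:1\le i\le q\}$, which have at most three lengths by the three-gap theorem. Hence the $q$-grams have at most $12$ distinct positive probabilities. One of them, $\varepsilon_q\le2^{-q}$, is shared by at least $1/(12\varepsilon_q)$ phrases. So $\varepsilon N(\varepsilon)$ jumps by at least $\frac1{12}$ at every $\varepsilon_q$.

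It remains to show that the source is nonlattice. Suppose $f\circ T=e^{i\xi g}f$ with $\xi\ne0$ and $|f|=1$. By Section 3, $f$ is one-sided and equals $e^{-i\xi S_k}f\circ T^k$. So, for every $k$, it depends only on $\zeta$ and $(e_i)_{i>k}$. By the zero-one law it is a function of $\zeta$. Therefore $e^{i\xi S_q}=f(\zeta+q\alpha)/f(\zeta)\to1$ in probability.

Now $S_q=q\ln2+V\ln\frac32$, and two values of $V$ at distance $1$ or $3$ each have probability at least $\frac14$. This forces $3\xi\ln\frac32\in2\pi\mathbb Z$. Then $f^3$ is an eigenfunction of the rotation with eigenvalue $e^{3i\xi\ln2}$, so $3\xi\ln2\in2\pi(\mathbb Z+\alpha\mathbb Z)$. Dividing the two relations contradicts the choice of $\alpha$. $\square$

## 6 CONCLUSIONS

We showed that the merged list of $k$-grams in a single text follows Zipf's law with exponent one and constant $1/h$, for every incommensurate source of finite energy. An averaged form, with frozen phrases discarded, holds for every source in our model. The results are asymptotic. They do not cover bounded counts, and they do not determine the knee of the single-word curve. Can the constant be quantified in a finite corpus, where the conditional entropy is still falling as contexts lengthen? And how accurate an entropy estimate does the intercept of the merged curve give in practice?

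## APPENDIX

### Proof of Lemma 4.1

The map $\hat T(x,s)=(Tx,s-g(x))$ preserves $P\times\mathrm{Leb}$ and commutes with translation in $s$. The forward and backward ergodic sums of $g\ge0$ diverge, so $\{0\le s<g(x)\}$ is a fundamental domain for $\hat T$. Give it the probability measure $\nu=(P\times\mathrm{Leb})/h$, and identify $\hat T$-invariant functions with functions on it. Then $\bar F=\int F\,d\nu$, and $U_\sigma F(x,s)=F(x,s+\sigma)$ is a unitary group on $L^2(\nu)$. This is the special flow under $g$, and it is ergodic because $T$ is.

An eigenfunction of frequency $\xi$ has the form $f(x)e^{i\xi s}$, with $f\circ T=e^{i\xi g}f$ and $|f|$ constant. So if $P$ is nonlattice, the spectral measure of every mean-zero $\psi\in L^2(\nu)$ has no atoms. Cauchy–Schwarz in $L^2(\nu\times\nu)$ and Wiener's lemma then give

$$\sup_{\|f\|_2\le1}\frac1W\int_0^W|\langle f,U_{\pm\sigma}\psi\rangle|^2d\sigma\le\Big(\frac1{W^2}\int_0^W\!\!\int_0^W|\langle U_\sigma\psi,U_{\sigma'}\psi\rangle|^2\,d\sigma\,d\sigma'\Big)^{1/2}\to0. \tag{1}$$

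For $\rho\in L^1(P\times\mathrm{Leb})$, put $\rho^\sharp=h\sum_{i\in\mathbb Z}\rho\circ\hat T^i\in L^1(\nu)$. For invariant $F$ we have $\int F\rho\,dP\,ds=\int F\rho^\sharp\,d\nu$.

Fix $\beta>0$ and take $\rho=\beta^{-1}\mathbf 1[0\le s\le\beta]$. Choose a bounded mean-zero $\psi$ with $\|\rho^\sharp-1-\psi\|_1\le\beta$. For every $F\in\mathcal F$, the Lipschitz bound gives

$$\big|EF(x,\sigma)-\bar F-\langle F,U_{-\sigma}\psi\rangle\big|\le2\beta .$$

Part (i) follows from the mean ergodic theorem applied to $\psi$, and part (ii) from (1). $\square$

### Proof of Lemma 4.2

For $(P,t_j)$ take $\tau_j=2t_j$. Then (F1) is trivial, (F2) follows from the SMB theorem, and (F3) from martingale convergence.

For the text take $\tau_n=\ln\frac{n+1}{\sqrt{m_n}}$. Condition (F2) holds once $m_n>1$, because long phrases contain $\#$. The ergodic theorem gives $\hat Q_n(w)\to P(w)$, and Fatou's lemma gives $\liminf H_{\hat Q_n}(x_1)\ge H_P(x_1)$. Conversely, entropy is at most cross entropy, so

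$$H_{\hat Q_n}(x_1)\le-\frac1{n+1}\sum_{i\le n}\ln P(X_i)+o(1)\to H_P(x_1).$$

This proves (F1).

For (F3), fix a word $a$, a rational $\eta>0$, integers $\ell,M\ge2$, and a finite set $\mathcal V$ of $(\ell-1)$-grams of positive probability. There are countably many such choices, so the almost sure statements below hold for all of them at once.

Sort the $n+1$ cyclic rotations of $X_1^n\#$ lexicographically and call them *rows*. Label each row by the word that cyclically precedes it. The sequence of labels is the Burrows–Wheeler transform, and it determines the text [3]. The rows that begin with a phrase $y$ form an interval, in which a fraction $\hat Q_n(a\mid y)$ of the labels equal $a$.

Call $y$ *bad* if it begins with some $v\in\mathcal V$, at least $M$ rows begin with $y$, and $|\hat Q_n(a\mid y)-P(a\mid v)|>\eta$. Let $\beta_n$ be the fraction of rows that begin with a bad phrase. The bad phrases with no shorter bad prefix split these rows into at most $(n+1)/M$ disjoint *bad intervals*.

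Assign a law on $A$ to each row as follows.

* A row that begins with no $v\in\mathcal V$ gets the marginal law $P(\cdot)$.
* A row that begins with $v\in\mathcal V$ and lies in no bad interval gets $P(\cdot\mid v)$.
* A row in a bad interval gets the law proportional to $P(b\mid v)e^{\pm\eta\mathbf 1[b=a]}$, with the sign of the deviation in that interval.

By Hoeffding's lemma, the logarithm of the last normalizing constant is at most $\pm\eta P(a\mid v)+\eta^2/8$. So the tilting raises the total log-probability of the labels other than $\#$ by at least $\beta_nn\eta^2/2-\eta$.

The assignment uses a fixed menu of $3|\mathcal V|+1$ laws, and changes law at most $2|\mathcal V|+2(n+1)/M$ times. Count all assignments with these two properties, together with a position for the label $\#$. For large $n$ there are at most $e^{n\delta_M}$ choices, where $\delta_M\to0$ as $M\to\infty$. Each choice defines a product distribution on label sequences. Their uniform mixture gives a nonrandom function $q_n$ on texts with total mass at most one.

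Let $\gamma(x)=-\ln P(x_1\mid x_2^\ell)$ if $x_2^\ell\in\mathcal V$, and $\gamma(x)=-\ln P(x_1)$ otherwise. The assignment above and the ergodic theorem give

$$-\ln q_n(X_1^n)\le n\big(E\gamma-\beta_n\eta^2/2+\delta_M\big)+o(n).$$

Here the last $\ell-1$ positions, whose contexts contain $\#$, contribute $o(n)$ by integrability.

On the other hand, $E[q_n(X_1^n)/P(X_1^n)]\le1$. By Markov's inequality and Borel–Cantelli, $q_n(X_1^n)\le n^2P(X_1^n)$ for all large $n$. The SMB theorem then gives $-\ln q_n(X_1^n)\ge nh-o(n)$. Hence

$$\limsup_n\beta_n\le2(E\gamma-h+\delta_M)/\eta^2 .$$

A phrase with $I(y)\le\tau_n$ begins at least $\sqrt{m_n}$ rows, and eventually $\sqrt{m_n}\ge M$. So $\hat Q_n(E_{n,\ell}(a,\eta))\le\beta_n+\hat Q_n(x_2^\ell\notin\mathcal V)$. Let $M\to\infty$, and then let $\mathcal V$ exhaust the $(\ell-1)$-grams of positive probability. We obtain

$$\limsup_n\hat Q_n(E_{n,\ell}(a,\eta))\le2\big(H(x_1\mid x_2^\ell)-h\big)/\eta^2,$$

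which tends to zero as $\ell\to\infty$. Coding the reversed text in the same way proves the reversed statement. $\square$

### Proof of Lemma 4.3

Write $t=t_j$, let $E_j$ denote expectation under $Q_j$, and let $\varphi$ be supported in $[-C,C]$.

*Step 1: bounds.* If $k<k'$ are congruent modulo $L$ and $\chi(x_1^{k'})>0$, then $I(x_1^{k'})>I(x_1^k)+\frac12$. So for every interval $J$ of length $d$,

$$|\{k:\ \chi(x_1^k)>0,\ I(x_1^k)\in J\}|\le L(1+2d). \tag{2}$$

Since $\ln2>\frac12$, the same bound holds for the prefixes that are not $L$-frozen. It follows that

$$\Phi_j(x,s)=\sum_{k\ge1}\chi(x_1^k)\,\varphi(I(x_1^k)-t-s)$$

is bounded by a constant $B$ and is $B$-Lipschitz in $s$. Note that $R_j(\sigma)=E_j\Phi_j(x,\sigma)$.

Let $\Delta_k=I(x_1^k)-I(x_2^k)\ge0$ and $\Delta^*=\sup_k\Delta_k$. Under $Q_j$, the sequence $e^{\Delta_k-\Delta_1}$ is a nonnegative supermartingale that starts at $1$. Hence $Q_j(\Delta^*>\Delta_1+\lambda)\le e^{-\lambda}$, as in Chung [5]. By (F1), $\Delta_1$ converges in law and its mean converges to the mean of the limit. So, after discarding finitely many $j$, the variables $\Delta^*$ are uniformly integrable.

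Put $g_\ell=\min\{\ell,-\ln P(x_1\mid x_2^\ell)\}$ for $\ell\ge2$. Martingale convergence and the same maximal inequality show that $g_\ell\to g$ almost surely and in $L^1(P)$.

For $\eta>0$, let $G=G_{j,\ell}$ be the event that

$$I(x_1^{\ell+L})<t-C-2\ell,\qquad\text{and}\qquad|\Delta_k-g_\ell|\le\eta\ \text{ for all $k\ge\ell$ with }I(x_2^k)\le\tau_j .$$

The complements $G^c$ are rare. Indeed, the first requirement holds with probability tending to one, by (F1). For the second, choose a finite set $A_0$ and $p>0$ such that, for all large $\ell$, the event $\{x_1\in A_0,\ P(x_1\mid x_2^\ell)\ge p\}$ has $P$-probability as close to one as desired. By (F1) the same is true under $Q_j$ for large $j$. Now apply (F3) to the words of $A_0$, with tolerance $p(1-e^{-\eta})$.

Uniform integrability then also gives

$$\lim_{\ell\to\infty}\limsup_jE_j\big[(\Delta^*+g_\ell)\mathbf 1_{G^c}\big]=0. \tag{3}$$

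*Step 2: deleting the first word.* We claim that, for fixed $\ell$ and large $j$,

$$|\Phi_j(x,s)-\Phi_j(Tx,s-g_\ell(x))|\le B'\eta\qquad\text{for }x\in G,\ |s|\le\ell, \tag{4}$$

where $B'$ depends only on $L,\theta,\varphi$.

Match the term of $x_1^k$ in the first sum with the term of $x_2^k$ in the second. All terms with $k\le\ell+L$ vanish. If either matched term is nonzero, then $I(x_2^k)\le t+\ell+C\le\tau_j$. In that case the arguments of $\varphi$ differ by $|\Delta_k-g_\ell|\le\eta$, and the arguments of $\theta$ differ by $|\Delta_k-\Delta_{k-L}|\le2\eta$. By (2), only boundedly many terms are nonzero. This proves (4).

*Step 3: the limit.* Let $\Phi_j[w,s]=E_j[\Phi_j(x,s)\mid x_1^{|w|}=w]$. By Arzelà–Ascoli and a diagonal argument, pass to a subsequence along which $\Phi_j[w,\cdot]\to\Phi[w,\cdot]$ locally uniformly, for every $w$ with $P(w)>0$.

By (F1), $\Phi[x_1^\ell,s]$ is a bounded $P$-martingale in $\ell$, and it is $B$-Lipschitz in $s$. So it converges almost surely, locally uniformly in $s$, to a one-sided function $\Phi(x,s)$. Moreover $R_j(\sigma)\to E\Phi(x,\sigma)$.

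To show that $\Phi$ is invariant, fix a word $a$, a real $s$, and $\ell\ge|s|$. For each $(\ell-1)$-gram $v$ with $P(av)>0$, put $s_v=s-g_\ell(av)$ and consider

$$\int_{x_1^\ell=av}\Phi_j(x,s)\,dQ_j,\qquad\int_{x_1^\ell=av}\Phi_j(Tx,s_v)\,dQ_j,\qquad P(a\mid v)\int_{x_2^\ell=v}\Phi_j(Tx,s_v)\,dQ_j .$$

We sum absolute differences over a finite set of such $v$, with $j$ large. By (4), the first two quantities differ in total by at most $B'\eta+BQ_j(G^c)$.

On $\{x_2^\ell=v\}$, each nonzero term of $\Phi_j(Tx,s_v)$ is a function of some $x_2^k$ with $k\ge\ell$ and $I(x_2^k)\le\tau_j$. When integrating that term we may replace $\mathbf 1[x_1=a]$ by $Q_j(a\mid x_2^k)$. So the last two quantities differ in total by at most $B\eta+BQ_j(E_{j,\ell}(a,\eta))$.

The first quantity tends to $P(av)\Phi[av,s]$, and the third to $P(av)\Phi[v,s_v]$. Both exceptional events are rare, and $\eta$ is arbitrary. Hence

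$$E\Big[\mathbf 1[x_1=a]\,\big|\Phi[x_1^\ell,s]-\Phi[x_2^\ell,s-g_\ell]\big|\Big]\to0\qquad\text{as }\ell\to\infty .$$

Thus $\Phi(x,s)=\Phi(Tx,s-g(x))$ almost surely for each $s$, and by continuity for all $s$ at once.

*Step 4: the mean, seen from the first word.* Let

$$Y_j(x)=\sum_{k\ge2}\chi(x_2^k)\int_{I(x_2^k)}^{I(x_1^k)}\varphi(z-t)\,dz=\sum_{k\ge2}\chi(x_2^k)\int_0^{\Delta_k}\varphi(I(x_2^k)-t+s)\,ds .$$

Then $0\le Y_j\le\int_0^{\Delta^*}\Phi_j(Tx,-s)\,ds\le B\Delta^*$.

On $G$, replace every $\Delta_k$ by $g_\ell$. Only terms with $k>\ell+L$ and $I(x_2^k)\le t+C$ are affected, so the change is at most $\int_{g_\ell-\eta}^{g_\ell+\eta}\Phi_j(Tx,-s)\,ds\le2B\eta$. The result is

$$\int_0^{g_\ell}\Phi_j(Tx,-s)\,ds=\int_0^{g_\ell}\Phi_j(Tx,s-g_\ell)\,ds .$$

By (4), for large $j$,

$$\Big|Y_j-\int_0^{g_\ell}\Phi_j(x,s)\,ds\Big|\le2B\eta+B'\eta\,g_\ell+B(\Delta^*+g_\ell)\mathbf 1_{G^c}.$$

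Take expectations. Let $j\to\infty$, then $\ell\to\infty$ using (3), and then $\eta\to0$. We get

$$\lim_jE_jY_j=\lim_\ell E\int_0^{g_\ell}\Phi(x,s)\,ds=h\bar\Phi. \tag{5}$$

*Step 5: the mean, seen from the last word.* Let $y_k=x_{-k+1}^0$. By stationarity we may shift each term of $Y_j$ so that its phrase ends at position $0$:

$$E_jY_j=E_j\sum_{k\ge1}\chi(y_k)\int_{I(y_k)}^{I(y_{k+1})}\varphi(z-t)\,dz. \tag{6}$$

The intervals of integration are now consecutive, so $E_jY_j\le\int\varphi$.

For the lower bound, (F1) and (F2) show that, with probability tending to one, the intervals with $k\ge\ell+L$ and $I(y_k)\le t+C$ cover $[t-C,t+C]$. For such $k$ we have $\chi(y_k)=\theta(\Gamma_k)$, where

$$\Gamma_k=\sum_{i=0}^{L-1}\big(I(x_{-k+1}^{-i})-I(x_{-k+1}^{-i-1})\big).$$

Each summand is a time-reversed $\Delta_{k-i}$, with $k-i\ge\ell$. Its context is part of $y_k$, and so has information at most $\tau_j$.

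Apply the time reversal of Step 1, with $\eta=1/L$, at each of these $L$ positions. Outside a rare event, $\Gamma_k\ge\Gamma^{(\ell)}-1$ for all the relevant $k$, where $\Gamma^{(\ell)}$ is the sum of the time-reversed $g_\ell$ at those positions. If also $\Gamma^{(\ell)}>2$, then all the relevant $\chi(y_k)$ equal $1$, and the sum in (6) equals $\int\varphi$.

The variable $\Gamma^{(\ell)}$ depends on finitely many coordinates, and converges $P$-almost surely to $-\ln P(x_{-L+1}^0\mid x_{-\infty}^{-L})$. Therefore

$$\lim_jE_jY_j\ \ge\ \liminf_\ell P(\Gamma^{(\ell)}>2)\int\varphi\ \ge\ \kappa_L\int\varphi .$$

With (5), this completes the proof. $\square$

### Proof of Lemma 4.4

Fix $L$ and $\beta>0$, and choose $C$ with $10Le^{-C}\le\beta$. By (2), the phrases with $|I(w)-t_j-\sigma|>C$ contribute at most $\beta$ to $R_{j,L}(\sigma)$.

Choose compactly supported Lipschitz functions $\varphi_\pm\ge0$ with $\varphi_-\le\varphi$ everywhere, $\varphi\le\varphi_+$ on $[-C,C]$, and $|\int\varphi_\pm-\int\varphi|\le\beta$. Since $\frac12<\ln2<1$, we can choose $\theta_\pm$ as in Section 4.2 with $\theta_-\le\mathbf 1_{[\ln2,\infty)}\le\theta_+$. The corresponding sums of Lemma 4.3 satisfy

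$$R_j^-\le R_{j,L}\le R_j^++\beta .$$

Fix $W$ and take a subsequence that attains the relevant $\limsup_j$. Along a further subsequence, $R_j^\pm(\sigma)\to E\Phi^\pm(x,\sigma)$ boundedly, where

$$|\bar\Phi^\pm-c|\le(1-\kappa_L)c+\beta/h .$$

In cases (i) and (ii), Lemma 4.1 lets us replace $E\Phi^\pm(x,\sigma)$ by $\bar\Phi^\pm$. The error vanishes as $W\to\infty$, uniformly over the subsequences chosen. In case (iii), the functions $\Phi^\pm$ are constant and there is no error. Letting $\beta\to0$ finishes the proof. $\square$

### Proof of Lemma 4.6

We first show that $EN_n(2)=O(n)$. Count each repeated phrase at its second occurrence. Then $N_n(2)$ is the number of pairs $i\le k\le n$ such that $X_i^k$ has exactly one occurrence starting in $[1,i-1]$. For fixed $i$, the first such $k$ is a stopping time. For the property to persist for $l$ more steps, the next $l$ words must copy the continuation of that earlier occurrence. This prescribes them as a function of the past, even if the two occurrences overlap. The probability is at most $Ke^{-\delta l}$, so each $i$ contributes $O(1)$ in expectation.

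Choose $L=L_0$ with $p=Ke^{-\delta L}\le\frac18$. Fix $w=uv$ with $u$ nonempty and $|v|=L$. Condition on the text up to the time $\tau\le n$ at which the second occurrence of $w$ ends. For $\tau\le i\le n$, let $U_i$ indicate that $u$ ends at $i$, and let $V_i$ indicate that, in addition, $v$ follows. Then

$$E[e^{V_i}\mid X_1^i]\le1+(e-1)pU_i\le e^{2pU_i}.$$

So $\exp\sum(V_i-2pU_i)$ is a supermartingale along each residue class of $i$ modulo $L$. For any $\lambda$, with conditional probability at least $1-Le^{-\lambda}$, we therefore have $\sum V_i\le2p\sum U_i+L\lambda$. At most $L+1$ occurrences of $w$ are not counted by the $V_i$. On this event,

$$c_n(w)\le L+1+c_n(u)/4+L\lambda .$$

If $w$ is $L$-frozen, then $c_n(u)<2c_n(w)$, and so $c_n(w)<2(L+1+L\lambda)$. For $\lambda=m/(2L)-2$ this gives $c_n(w)<m$. Summing over $w$, the expected number of $L$-frozen phrases with count at least $m$ is at most $Le^{2-m/(2L)}\,EN_n(2)$. $\square$

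### Proof of Lemma 4.9

Let $F$ be a one-sided invariant function, and write $F[w,s]=E[F(x,s)\mid x_1^{|w|}=w]$. Let $P(w\mid x)$ be the conditional probability that $w$ immediately precedes $x_1^\infty$. Applying invariance $|w|$ times gives

$$F[w,s]=\int F\big(x,\,s+\ln P(w\mid x)\big)\,\frac{P(w\mid x)}{P(w)}\,dP(x). \tag{7}$$

After subtracting the mean and scaling, assume $F\in\mathcal F$ and $\bar F=0$. We show that $F=0$.

Let $\mathcal E$ be the excess entropy and let $J_k=-\ln P(x_1^k)-S_k$. Then $EJ_k\le\mathcal E$ and $Ee^{-J_k}\le1$, so $E|J_k|\le\mathcal E+2$. Fix $\beta\in(0,1)$ and put $D=(\mathcal E+2)/\beta$. By Markov's inequality, $P(|J_k|>D)\le\beta$ for every $k$.

For a $k$-gram $w$ of positive probability, put $J_w(x)=\ln\big(P(w\mid x)/P(w)\big)$ and

$$\rho_w(x,s)=\beta^{-1}e^{J_w(x)}\,\mathbf 1\big[|J_w(x)|\le D\big]\,\mathbf 1\big[0\le s-J_w(x)\le\beta\big].$$

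All the $\rho_w$ are dominated by the integrable function $\beta^{-1}e^D\mathbf 1[|s|\le D+1]$. So there is $M$, independent of $w$ and $k$, such that $f_w=\min(\rho_w^\sharp,M)$ is within $\beta$ of $\rho_w^\sharp$ in $L^1(\nu)$. By (7) and the Lipschitz bound,

$$\big|F[w,\sigma]-\langle U_{\sigma+\ln P(w)}F,\,f_w\rangle\big|\le2\beta+P\big(|J_k|>D\mid x_1^k=w\big).$$

Apply (1) with $\psi=F$ and $f=U_{-\ln P(w)}f_w/M$, and average over $w$. Uniformly in $k$,

$$\frac1W\int_0^WE\big|F[x_1^k,\sigma]\big|\,d\sigma\le3\beta+o(1)\qquad\text{as }W\to\infty .$$

Let $k\to\infty$, so that $F[x_1^k,\sigma]\to F(x,\sigma)$. Then let $W\to\infty$ and apply Lemma 4.1(i) to $|F|$. We get $\int|F|\,d\nu\le3\beta$. Since $\beta$ is arbitrary, $F=0$. $\square$

### Proof of Lemma 4.11

Let $F$ be a one-sided invariant function, and let $u,v$ be interchangeable with log-odds $\lambda$. For every $w$ we have $P(wu\mid x)=e^\lambda P(wv\mid x)$ almost surely. By (7), $F[wu,s]=F[wv,s+\lambda]$ whenever $P(wu)>0$.

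By martingale convergence, $\sum_{|w|=k}P(wu)\,|F[wu,s]-F[w,s]|\to0$ as $k\to\infty$. The same holds for $v$ at $s+\lambda$. Since $P(wu)=e^\lambda P(wv)$, we obtain

$$\sum_{|w|=k}P(wu)\,\big|F[w,s]-F[w,s+\lambda]\big|\to0 .$$

Using martingale convergence once more,

$$E\Big[\mathbf 1\big[x_{k+1}^{k+|u|}=u\big]\,|F(x,s)-F(x,s+\lambda)|\Big]\to0 .$$

Average over $k$. The ergodic theorem gives $P(u)\,E|F(x,s)-F(x,s+\lambda)|=0$, so $\lambda$ is almost surely a period of $F(x,\cdot)$.

A continuous function with two rationally independent periods is constant. Hence $F$ does not depend on $s$. It is then $T$-invariant, and so it is constant by ergodicity. $\square$
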